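\documentclass[sigconf,nonacm]{acmart}

\usepackage{amsmath,amsfonts}
\usepackage{booktabs}

\newcommand{\A}{\mathcal{A}}
\newcommand{\lo}{\underline{\alpha}}
\newcommand{\hi}{\bar{\alpha}}

\begin{document}

\title{Constraint Violation Bounds for Min-Pacing via the Last Feasible Plan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A min-pacing auto-bidder forecasts the rest of its campaign, computes one multiplier for its budget and one for its cost-per-acquisition (CPA) target, and bids with the smaller.
Yang, Zuo, and Kim (KDD 2026) bound the constraint violations of this policy in terms of prediction error, by comparing it with an oracle at every tick and summing the deviations.
We give a direct proof that examines a single tick: the last one at which the forecast admitted a feasible plan.
Two uses of monotonicity show that the final violation is at most the forecast error of that plan.
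The same argument covers both constraints and needs no oracle, derivative estimate, or sum of errors.
It yields the original theorem at full strength, and shows that both the slope ratio and the harmonic factor in its bounds can be replaced by $1$.
\end{abstract}

\maketitle

\section{Introduction}
An advertising campaign must finish within its budget and below a target cost-per-acquisition (CPA), although its bids are placed before future traffic and prices are known.
Min-pacing handles the two requirements separately: each proposes a bid multiplier, and the smaller proposal is used~\cite{balseiro}.
In the Generative Response Model (GRM) of Yang, Zuo, and Kim~\cite{grm}, the proposals are recomputed at every tick from predicted cost and value curves.
The main guarantee for this controller, Theorem~5.4 of~\cite{grm}, bounds both final violations in terms of the prediction errors.

The only earlier proof we know is in Appendix~A.2 of~\cite{grm}, and it has four steps.
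It compares the controller's root with an oracle's root by the mean value theorem, converts that distance into a cost deviation by a Lipschitz bound, sums the deviations over time, and uses non-negativity of costs to recover the budget inequality.
The authors observe in the fourth step that the last tick's deviation suffices for the budget.
They also note that this step does not carry over to CPA, whose increments have either sign.
For CPA they bound the sum of deviations, but do not derive the constraint inequality from that sum.

We compare the realized campaign with the controller's own plan.
Fix a constraint, and take the last tick at which the forecast said it could be met.
At that tick the controller bids at most the planned multiplier, and afterwards it bids the minimum.
It therefore consumes no more than the plan would have consumed.
The plan fitted the remaining allowance according to the forecast, so
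\[
\text{final violation}\;\le\;\text{forecast error of one plan}.
\]
Earlier errors need no estimate, since the remaining allowance already accounts for them.

\smallskip\noindent\textbf{Contributions.}
We prove this inequality for both constraints at once, using only monotonicity of the aggregate curves (Theorem~\ref{thm:main}).
The bounds of~\cite{grm} follow because their additional factors are at least $1$ (Corollary~\ref{cor:grm}).
The proof also covers runs on which a root solve becomes infeasible, and it uses no external result.
Appendix~\ref{app:gap}, which is independent of the rest, gives a direct derivation of the single-multiplier gap bound of~\cite{grm}.

\section{Problem Setup}\label{sec:setup}

\paragraph{Ticks and response curves.}
We use the model of~\cite{grm}.
Tick $t\in\{1,\dots,T\}$ has $I_t>0$ opportunities and a multiplier $\alpha_t\in\A=[\lo,\hi]$.
The cost and value per opportunity are bounded non-negative functions $C_t$ and $V_t$ on $\A$.
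For a CPA target $\tau>0$, put $\Psi_t:=C_t-\tau V_t$.
With budget $B$ and initial CPA slack $\Delta$, the constraints are
\[
\sum_{t=1}^T I_tC_t(\alpha_t)\le B,
\qquad
\sum_{t=1}^T I_t\Psi_t(\alpha_t)\le\Delta .
\]
Traffic and curves may depend on the history.
We fix one run and work with the traffic and curves of that run.

\paragraph{Aggregates and prediction errors.}
Write $I_{t:T}:=\sum_{k\ge t}I_k$ and $\bar C_{t:T}:=I_{t:T}^{-1}\sum_{k\ge t}I_kC_k$, and define $\bar V_{t:T}$ and $\bar\Psi_{t:T}$ in the same way.
At tick $t$ the controller receives a number $\widehat I_{t:T}$ and continuous curves $\widehat{\bar C}_{t:T}$ and $\widehat{\bar V}_{t:T}$.
How these forecasts are produced plays no role. Set
\begin{align*}
\epsilon_C&:=\sup_{t,\alpha}\big|\widehat{\bar C}_{t:T}(\alpha)-\bar C_{t:T}(\alpha)\big|,\\
\epsilon_V&:=\sup_{t,\alpha}\big|\widehat{\bar V}_{t:T}(\alpha)-\bar V_{t:T}(\alpha)\big|,\\
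\epsilon_I&:=\sup_t\big|\widehat I_{t:T}-I_{t:T}\big|.
\end{align*}
Let $\bar C_{\max}$ and $\bar\Psi_{\max}$ be the suprema of $\bar C_{t:T}(\alpha)$ and $|\bar\Psi_{t:T}(\alpha)|$ over $t$ and $\alpha$.

\paragraph{One notation for both constraints.}
The symbols below may be read in either column.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Budget & CPA\\
\midrule
Consumption $f_t$ & $C_t$ & $\Psi_t$\\
Aggregate $\bar f_t$ & $\bar C_{t:T}$ & $\bar\Psi_{t:T}$\\
Forecast $\widehat f_t$ & $\widehat{\bar C}_{t:T}$ & $\widehat{\bar C}_{t:T}-\tau\widehat{\bar V}_{t:T}$\\
Allowance $r_1$ & $B$ & $\Delta$\\
Curve error $\epsilon$ & $\epsilon_C$ & $\epsilon_C+\tau\epsilon_V$\\
Magnitude $M$ & $\bar C_{\max}$ & $\bar\Psi_{\max}$\\
\bottomrule
\end{tabular}
\end{center}
In both cases $|\widehat f_t-\bar f_t|\le\epsilon$ and $|\bar f_t|\le M$.
The true and predicted consumption from tick $t$ onward, under a constant multiplier, are
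\[
F_t:=\sum_{k=t}^T I_kf_k=I_{t:T}\bar f_t,
\qquad
\widehat F_t:=\widehat I_{t:T}\widehat f_t .
\]
With $F_{T+1}:=0$, we have $F_t=I_tf_t+F_{t+1}$.

\section{Min-Pacing on Predicted Responses}\label{sec:control}

\paragraph{Remaining allowance.}
At tick $t$, the remaining budget or CPA slack is
\begin{equation}\label{eq:allowance}
r_t:=r_1-\sum_{k<t}I_kf_k(\alpha_k).
\end{equation}
This identifies recorded consumption with its value on the response curve, as the proof in~\cite{grm} does in its fourth step.
We return to noisy records in \S\ref{sec:scope}.

\paragraph{Control law.}
Each constraint proposes a multiplier $\beta_t$.
By continuity, exactly one of the following cases occurs.
\begin{itemize}
\item[(i)] The equation $\widehat F_t(\alpha)=r_t$ has a root in $\A$. Then $\beta_t$ is a root. The first root is used in~\cite{grm}, and we allow any.
\item[(ii)] $\widehat F_t<r_t$ throughout $\A$. Then $\beta_t:=\hi$.
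\item[(iii)] $\widehat F_t>r_t$ throughout $\A$. Then $\beta_t:=\lo$.
\end{itemize}
The executed multiplier $\alpha_t$ is the smaller of the two proposals.
Cases (i) and (ii) are the policy of~\cite{grm}.
That paper leaves case (iii) unspecified, and its proof assumes that the roots exist.
We complete the policy by clipping to the lower endpoint.

\paragraph{Feasible plans.}
In cases (i) and (ii) we say that tick $t$ has a \emph{feasible plan} for the constraint.
The analysis uses only the following alternative:
\begin{equation}\label{eq:rule}
\begin{aligned}
&\text{feasible plan:}&&\alpha_t\le\beta_t\ \text{ and }\ \widehat F_t(\beta_t)\le r_t;\\
&\text{no feasible plan:}&&\alpha_t=\lo .
\end{aligned}
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}
We bound the violation by one forecast error (\S\ref{sec:main}), recover the published statement (\S\ref{sec:grm}), and discuss the scope of the argument (\S\ref{sec:scope}).

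\subsection{One forecast error bounds the violation}\label{sec:main}

\paragraph{Assumption.}
(M)~Each $F_t$ is non-decreasing on $\A$.

\begin{theorem}[Last feasible plan]\label{thm:main}
Fix either constraint and assume (M).
If $s$ is the last tick with a feasible plan for it, then
\begin{align}
\sum_{t=1}^T I_tf_t(\alpha_t)-r_1
&\le F_s(\beta_s)-\widehat F_s(\beta_s)\label{eq:one}\\
&\le I_{s:T}\,\epsilon+\epsilon_I(M+\epsilon).\label{eq:two}
\end{align}
If there is no such tick, the policy meets the constraint whenever some constant multiplier does.
\end{theorem}

\begin{proof}
After tick $s$ the policy plays $\lo$. Hence
\begin{align*}
\sum_{t=1}^T I_tf_t(\alpha_t)-r_1
&=I_sf_s(\alpha_s)+F_{s+1}(\lo)-r_s\\
&\le F_s(\alpha_s)-r_s\\
&\le F_s(\beta_s)-\widehat F_s(\beta_s).
\end{align*}
The first line uses \eqref{eq:allowance}, the second uses $F_{s+1}(\lo)\le F_{s+1}(\alpha_s)$, and the third uses \eqref{eq:rule} and monotonicity of $F_s$.
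Since $|\widehat f_s|\le M+\epsilon$, the identity
\[
F_s-\widehat F_s=I_{s:T}(\bar f_s-\widehat f_s)+(I_{s:T}-\widehat I_{s:T})\widehat f_s
\]
gives \eqref{eq:two}.
If no tick has a feasible plan, the policy always plays $\lo$ and consumes $F_1(\lo)=\min_{\A}F_1$.
\end{proof}

The proof never uses the sign of $f_t$, which is why CPA needs no separate treatment.
It also requires no monotonicity of the forecasts, or of the per-tick curves beyond (M).

\subsection{The bounds of Yang, Zuo, and Kim}\label{sec:grm}

\paragraph{Assumptions.}
Among the hypotheses of Theorem~5.4 in~\cite{grm} are the following, for all $t$ and $\alpha$:
\begin{itemize}
\item[(C1)] $0<\underline C'\le\bar C'_{t:T}(\alpha)\le\bar L_C$ and $C_t'(\alpha)\le L_C$;
\item[(C2)] $0<\underline\Psi'\le\bar\Psi'_{t:T}(\alpha)\le\bar L_\Psi$ and $|\Psi_t'(\alpha)|\le L_\Psi$.
\end{itemize}
The others are monotonicity of aggregate cost and value, and existence of the roots when feasible.
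In their place we need only:
\begin{itemize}
\item[(F)] For each constraint, some tick has a feasible plan or some constant multiplier meets the true constraint.
\end{itemize}
This is no added restriction.
On any run where the policy of~\cite{grm} is specified, every tick falls under (i) or (ii), so (F) holds with $s=T$.
Once case (iii) is allowed, a feasibility condition is unavoidable, because no policy can meet a budget below the minimum possible spend.

\begin{corollary}[Theorem 5.4 of~\cite{grm}]\label{cor:grm}
Let $\rho:=L_C/\underline C'$, $\rho_\Psi:=L_\Psi/\underline\Psi'$, and $H_I:=\sum_{t=1}^T I_t/I_{t:T}$.
Under (C1), (C2), and (F), min-pacing satisfies
\begin{align*}
\textstyle\sum_t I_tC_t(\alpha_t)
&\le B+\rho\big(I_{1:T}\epsilon_C+\epsilon_I(\bar C_{\max}+\epsilon_C)H_I\big),\\
\textstyle\sum_t I_t\Psi_t(\alpha_t)
&\le\Delta+\rho_\Psi\big(I_{1:T}(\epsilon_C+\tau\epsilon_V)\\
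&\qquad\qquad+\epsilon_I(\bar\Psi_{\max}+\epsilon_C+\tau\epsilon_V)H_I\big).
\end{align*}
Both inequalities remain true with $\rho$, $\rho_\Psi$, and $H_I$ replaced by $1$.
\end{corollary}

\begin{proof}
The positive slopes in (C1)--(C2) give (M), so Theorem~\ref{thm:main} and $I_{s:T}\le I_{1:T}$ prove the version with all three factors equal to $1$.
Since $\bar C_{T:T}=C_T$ and $\bar\Psi_{T:T}=\Psi_T$, taking $t=T$ in (C1)--(C2) gives $\rho,\rho_\Psi\ge1$.
The last summand of $H_I$ is $1$, so $H_I\ge1$.
\end{proof}

Under uniform traffic $H_I$ is the $T$-th harmonic number.
The contribution of traffic error thus improves from $O(\epsilon_I\log T)$ to $O(\epsilon_I)$.

\subsection{Scope of the argument}\label{sec:scope}

\paragraph{Tightness.}
If $s=T$ and the executed multiplier $\alpha_T$ is the root $\beta_T$, then \eqref{eq:one} is an equality.
On such a run, the final excess over the allowance is exactly the signed error of the last forecast.

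\paragraph{Why the last tick alone is not enough.}
Take $T=2$, $I_1=I_2=1$, $\A=[1,2]$, $C_t(\alpha)=\alpha$, and $B=2$.
Let $V_t\equiv3$, $\tau=1$, and $\Delta=0$, so that CPA never binds.
Suppose all forecasts are exact except $\widehat{\bar C}_{1:2}(\alpha)=\alpha-\eta$, where $0<\eta<1$.
Then $\alpha_1=1+\eta$, and the remaining budget $1-\eta$ is below the minimum cost of tick $2$.
The campaign overspends by $\eta$ despite a perfect final forecast.
At tick $2$ neither the predicted root nor the oracle root exists, while Theorem~\ref{thm:main} applies with $s=1$.

\paragraph{Noisy records.}
Suppose the controller records $I_tf_t(\alpha_t)+\xi_t$ at tick $t$ and subtracts this amount in \eqref{eq:allowance}.
For the recorded violation, the first line of the proof gains the term $\sum_{t\ge s}\xi_t$, and the other steps are unchanged.
Thus \eqref{eq:one} and \eqref{eq:two} bound the recorded violation once this sum is added to their right-hand sides.

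\section{Related Work}

\paragraph{Pacing with predicted responses.}
The model, the controller, and the original form of Corollary~\ref{cor:grm} are due to Yang, Zuo, and Kim~\cite{grm}.
So is the elementary estimate in \eqref{eq:two}, which separates curve error from traffic error.
Their last-tick remark for the budget is the closest precursor of our proof.
It still passes through the oracle root and the slope bounds, retains the factor $\rho$, and is not extended to CPA.
Our contribution is the direct comparison \eqref{eq:one}, which replaces all four steps of their argument.
Chen et al.~\cite{chen} also pace spend and cost per conversion by receding-horizon control, using monotone curves fitted by isotonic regression, and evaluate the method empirically.

\paragraph{Min-pacing with dual feedback.}
Balseiro et al.~\cite{balseiro} study min-pacing when the two proposals come from dual updates.
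For i.i.d.\ auctions, under regularity conditions, they prove $O(\sqrt T)$ bounds on regret and return-on-spend violation.
Their controller does not use forecasts.

\paragraph{Recursive feasibility and backup policies.}
Certifying future behavior by the tail of an earlier feasible plan is a standard idea in model predictive control~\cite{mayne}.
Model predictive shielding~\cite{bastani} similarly permits an action only when a backup policy can safely follow it.
Our proof is an instance of this idea, with $\lo$ as the backup action.
Monotonicity ensures that the backup consumes no more than the plan it replaces.

\section{Conclusion}
For each constraint, the violation of receding-horizon min-pacing is at most the forecast error of its last feasible plan.
This follows from the definition of the remaining allowance and two uses of monotonicity.
It proves the budget and CPA bounds of~\cite{grm} together, and removes their slope ratios and harmonic factor.

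\appendix

\section{The Single-Multiplier Gap}\label{app:gap}
Theorem~5.2 of~\cite{grm} bounds the value lost by using one multiplier on ticks $t,\dots,T$.
We keep its per-tick quadratic estimate, and replace the dual functions and KKT conditions by a direct use of feasibility.

\paragraph{Assumptions.}
The curves are differentiable with $C_k'>0$ and $V_k'\ge0$.
Let $\alpha^*$ be an optimal feasible constant multiplier, and put $\lambda:=\bar V_{t:T}'(\alpha^*)/\bar C_{t:T}'(\alpha^*)\ge0$.
Each $h_k:=V_k-\lambda C_k$ is $\gamma$-strongly concave on $\A$.
With $C'_{\max}:=\max_kC_k'(\alpha^*)$, define
\[
\sigma^2:=\sum_{k=t}^T\frac{I_k}{I_{t:T}}\Big(\frac{V_k'(\alpha^*)}{C_k'(\alpha^*)}-\lambda\Big)^2,
\quad
G:=\frac{(C'_{\max})^2I_{t:T}\,\sigma^2}{2\gamma}.
\]

\begin{proposition}[Gap bound of~\cite{grm}]
A feasible trajectory gains at most $G$ in value over $\alpha^*$, unless CPA is the only binding constraint at $\alpha^*$.
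In that case it gains at most $G/(1-\tau\lambda)$, provided $\tau\lambda<1$.
\end{proposition}

\begin{proof}
Let $\delta V$ and $\delta C$ be the trajectory's total value and cost minus those of $\alpha^*$, and put $d_k:=\alpha_k-\alpha^*$.
Strong concavity and completing the square give
\begin{align*}
\delta V-\lambda\,\delta C
&\le\sum_k I_k\Big(h_k'(\alpha^*)d_k-\frac\gamma2d_k^2\Big)\\
&\le\sum_k\frac{I_k\,h_k'(\alpha^*)^2}{2\gamma}\;\le\;G.
\end{align*}
If the budget binds, then $\delta C\le0$, so $\delta V\le G$.
If CPA binds, then $\delta C\le\tau\,\delta V$, so $(1-\tau\lambda)\,\delta V\le G$.
If neither binds, then either $\alpha^*=\hi$ and $\delta V\le0$, or optimality forces $\lambda=0$ and $\delta V\le G$.
\end{proof}

\paragraph{Remark on the CPA factor.}
When the budget is slack, $1/(1-\tau\lambda)$ equals the factor $1+\mu^*\tau$ in Appendix~A.1 of~\cite{grm}, where $\mu^*$ is the CPA dual variable.
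The statement of Theorem~5.2 there omits this factor, but the bound $G$ alone can fail.
Take two ticks with unit traffic, $\tau=1$, zero CPA slack, and a large budget.
For $x=\alpha-1\in[-1/4,1/4]$, let $C_1=C_2=1+x$ and
\[
V_1=1+0.6x-x^2/2,\qquad V_2=1+0.4x-x^2/2.
\]
A constant multiplier is feasible exactly when $x+x^2\le0$, so $\alpha^*=1$, $\lambda=1/2$, $\gamma=1$, and $G=0.01$.
The trajectory $(x_1,x_2)=(0.11,-0.1)$ has $\delta C=0.01$ and $\delta V=0.01495$.
It is feasible and gains more than $G$.

\end{document}
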